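# An Elementary Proof of the Root-$n$ Rate for Fairness-Oriented Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fairness-oriented individualized treatment rule maximizes the mean outcome among rules whose lower outcome quantile reaches a given threshold. The main theorem of Fang, Wang and Wang (2023) states that the value of the estimated rule converges at rate $n^{-1/2}$. Its proof rests on an oracle inequality from empirical process theory. We give a self-contained argument of about one page, with explicit constants, based on integration along segments, Jensen's inequality and the Chernoff bound. The theorem needs a correction: under its printed hypotheses the error can be of order $n^{-1/6}$. Our argument proves each of its two conclusions in exactly the cases where that conclusion is true. These include almost every feasible choice of quantile level and threshold. The same proof covers dynamic regimes.

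**Keywords:** Individualized Treatment Rule, Quantile Constraint, Uniform Convergence

## 1 Introduction

An individualized treatment rule (ITR) uses a patient's covariates to choose a treatment. Most methods for learning such rules target the mean outcome (Murphy, 2003; Zhang et al., 2012; Zhao et al., 2012; Kitagawa and Tetenov, 2018), while others target a quantile (Wang et al., 2018; Lei and Qu, 2026). Fang, Wang and Wang (2023), henceforth FWW, combine the two aims by maximizing the mean over logistic stochastic rules subject to a lower bound on a quantile. Their main result, Theorem 6, has two conclusions: a one-sided $n^{-1/2}$ bound on the loss of value, and a two-sided $\mathcal O_P(n^{-1/2})$ rate.

The known routes to such bounds use substantial tools. FWW estimate covering numbers and apply Theorem 5.6 of Steinwart and Scovel (2007), which depends on Talagrand's concentration inequality and local Rademacher averages. For the constraint, they appeal to the asymptotic theory of Wang et al. (2018). The shortest alternative we know for the uniform convergence step combines symmetrization, the contraction principle and the bounded differences inequality (Bartlett and Mendelson, 2002).

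Our proof uses none of these. A calculus inequality bounds the exponential of a supremum over the parameter by an integral over the parameter. After taking expectations, only averages of bounded variables at a fixed parameter remain. The quantile constraint is decided by the sign of one such average, so no theory of sample quantiles is needed. The whole argument is in Appendix A.

Theorem 6 cannot be proved exactly as printed, because both conclusions fail in the example of Section 2.2. We instead prove a finite-sample bound under FWW's hypotheses alone, and show that it yields each conclusion whenever that conclusion holds.

Several ingredients come from earlier work. Averaging along segments is the classical proof of Morrey's inequality (Gilbarg and Trudinger, 2001, Chapter 7). Its exponential form is close in spirit to Garsia, Rodemich and Rumsey (1970), and our Jensen step is the change of measure used in PAC-Bayesian bounds (Catoni, 2007). Suprema of smooth random fields have been controlled by Sobolev embedding (Yoshida, 2011), majorizing measures (Belomestny and Spokoiny, 2013) and wavelet expansions (Kloeckner, 2018). Placing a sample feasible set between two population feasible sets is standard in stochastic programming (Luedtke and Ahmed, 2008; Wang and Ahmed, 2008), and Sakaguchi (2021) gives related bounds for treatment rules with budgets. Sun (2021) uses contiguous alternatives to show the limits of learning under an estimated constraint, as does our converse. Our contribution is the short proof assembled from these ideas and the exact range of validity of FWW's theorem.

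**Paper Organization.** Sections 2 and 3 set out the criterion and the estimator. Section 4 states the results, Section 5 treats dynamic regimes, and Section 6 discusses scope. Proofs are in the Appendix.

## 2 Quantile-Constrained Optimality Criterion

### 2.1 Notation and Setup

We observe $n$ independent copies of $Z=(X,A,Y)$. Here $X\in[-R,R]^d$ is the covariate vector, $A\in\{0,1\}$ is the treatment, and $Y=Y^*(A)$. The potential outcomes $Y^*(0),Y^*(1)$ lie in $[-B,B]$. Treatment is assigned by a fair coin independent of $(X,Y^*(0),Y^*(1))$, which is the design that FWW's weights presuppose. We write $P$ for the law of $Z$, $P_n$ for the empirical law, and $Pg=\int g\,dP$.

The rule indexed by $\beta$ gives treatment 1 with probability $f(x,\beta)=(1+e^{-x^\top\beta})^{-1}$. Its potential outcome $Y^*(\beta)$ has mean $\mathcal M(\beta)$ and quantiles
$$\mathcal Q_p(\beta)=\inf\{t:\mathbb P(Y^*(\beta)\le t)\ge p\},\qquad p\in\mathbb R,$$
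with infinite values allowed. As in FWW's proof (their Appendix E), $\beta$ ranges over a compact set $\mathcal B\subset[-M,M]^d$ in both the population and the sample problem. The constants $R,B,M$ are positive.

### 2.2 A Motivating Example

Let $d=1$ and $\mathcal B=[-1,1]$. Let $X=1$ with probability $2/3$ and $X=-2$ otherwise. Given $X$, the potential outcomes follow mixtures of uniform laws:
$$Y^*(0)\sim\tfrac14U[-1,0]+\tfrac34U[0,\tfrac13],\qquad Y^*(1)\sim\tfrac34U[-1,0]+\tfrac14U[0,b(X)],$$
where $b(1)=27$ and $b(-2)=3$. All conditional means vanish except $\mathbb E[Y^*(1)\mid X=1]=3$.

Put $v=\tanh(\beta/2)$. Then $f(1,\beta)=(1+v)/2$ and $f(-2,\beta)=1/2-v/(1+v^2)$. Hence, for $s\in[-1,0]$,
$$\mathcal M(\beta)=1+v,\qquad \mathbb P(Y^*(\beta)\le s)=(1+s)\,m(v),\qquad m(v)=\frac12+\frac{v^3}{6(1+v^2)}.\tag{1}$$

The constraint $\mathcal Q_{1/4}(\beta)\ge-1/2$ says that $\beta\le0$. The constrained optimum $\beta=0$ is unique and interior to $\mathcal B$, strictly feasible rules exist, and every rule has a constant positive outcome density near the threshold. Yet moving the quantile level by $h$ moves the optimal value by order $|h|^{1/3}$. A correct rate theorem must account for this sensitivity.

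### 2.3 The Constrained Optimal Value

Define
$$\mathcal F(p,s)=\{\beta\in\mathcal B:\mathcal Q_p(\beta)\ge s\},\qquad V(p,s)=\sup_{\beta\in\mathcal F(p,s)}\mathcal M(\beta),$$
with $\sup\emptyset=-\infty$. The function $V$ is nondecreasing in $p$ and nonincreasing in $s$.

Fix $\tau\in(0,1)$ and $q\in\mathbb R$ with $\mathcal F(\tau,q)\ne\emptyset$. The target is $\mathcal M^*=V(\tau,q)$. We write $\beta^*$ for a rule in $\mathcal F(\tau,q)$ attaining it, when one exists.

## 3 The Estimator

Let $w_\beta=2\{Af(X,\beta)+(1-A)(1-f(X,\beta))\}$. This is twice FWW's weight, and the factor does not affect the estimator. We have
$$0<w_\beta\le2,\qquad |\partial w_\beta/\partial\beta_j|\le R/2,\qquad P\{w_\beta h(Y)\}=\mathbb E\,h(Y^*(\beta))\tag{2}$$
for every bounded measurable $h$. The identity holds because both sides equal $\mathbb E[f(X,\beta)h(Y^*(1))+\{1-f(X,\beta)\}h(Y^*(0))]$.

With $\rho_\tau(u)=u\{\tau-\mathbf 1(u<0)\}$, FWW estimate the mean and the quantile by
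$$\widehat{\mathcal M}(\beta)=\frac{P_n(w_\beta Y)}{P_nw_\beta},\qquad \widehat{\mathcal Q}_\tau(\beta)\in\operatorname*{argmin}_t P_n\{w_\beta\,\rho_\tau(Y-t)\}.$$
For a constant $C\ge0$ and $q_n=q-C/\sqrt n$, their estimator is
$$\widehat\beta\in\operatorname*{argmax}_{\beta\in\widehat{\mathcal F}}\widehat{\mathcal M}(\beta),\qquad \widehat{\mathcal F}=\{\beta\in\mathcal B:\widehat{\mathcal Q}_\tau(\beta)\ge q_n\}.$$

Ties may be broken arbitrarily. Like FWW, we take a maximizer to exist when $\widehat{\mathcal F}\neq\emptyset$. This is automatic if $\widehat{\mathcal Q}_\tau$ is the largest minimizer, since $\widehat{\mathcal F}$ is then closed. If $\widehat{\mathcal F}=\emptyset$, we set $\mathcal M(\widehat\beta)=-\infty$. "With probability at least $p$" means on a measurable event of probability at least $p$, so $\widehat\beta$ need not be measurable.

## 4 Statistical Theory

Theorem 6 of FWW asserts the following two statements, where $\mathbb P^*$ is outer probability.

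**(L)** For each $\xi\ge1$ there is a constant $K$ such that, for all large $n$,
$$\mathbb P^*\big(\mathcal M(\widehat\beta)\ge\mathcal M^*-K/\sqrt n\big)\ge1-e^{-\xi}.$$

**(T)** $|\mathcal M(\widehat\beta)-\mathcal M^*|=\mathcal O_P(n^{-1/2})$.

We begin with a bound that holds at every sample size, with no further assumption.

**Theorem 1.** *Let $n\ge1$ and $\xi>0$, and put*
$$\Lambda=2+dMR,\qquad \varepsilon=\Lambda\sqrt{2(\xi+d+2)/n}.$$
*With probability at least $1-e^{-\xi}$, both of the following hold.*

*(a) $\sup_{\mathcal B}|\widehat{\mathcal M}-\mathcal M|\le2B\varepsilon$, and $\mathcal M(\widehat\beta)\ge\mathcal M(\beta)-4B\varepsilon$ for every $\beta\in\widehat{\mathcal F}$.*

*(b) $\mathcal F(\tau-\varepsilon,q_n)\subset\widehat{\mathcal F}\subset\mathcal F(\tau+\varepsilon,q_n)$.*

*On the same event, therefore,*
$$V(\tau-\varepsilon,q_n)-4B\varepsilon\ \le\ \mathcal M(\widehat\beta)\ \le\ V(\tau+\varepsilon,q_n).\tag{3}$$

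*Proof.* The argument is in Appendix A. ■

The next theorem shows that (3) delivers (L) and (T) whenever they are true. Define the nonrandom quantities
$$\Delta_n(u)=\sqrt n\,\{V(\tau+u/\sqrt n,\,q_n)-V(\tau,q)\},\qquad u\in\mathbb R.$$

**Theorem 2.** *Statement (L) holds if and only if $\liminf_n\Delta_n(u)>-\infty$ for every $u$. Statement (T) holds if and only if $\limsup_n|\Delta_n(u)|<\infty$ for every $u$.*

*Proof.* For fixed $\xi$, the number $u=\sqrt n\,\varepsilon$ does not depend on $n$, and (3) reads
$$\Delta_n(-u)-4Bu\le\sqrt n\,\{\mathcal M(\widehat\beta)-\mathcal M^*\}\le\Delta_n(u).$$
This proves sufficiency in both cases. Necessity, which is not used in deriving the rate, is proved in Appendix B. ■

The following consequences can be applied without computing $V$.

**Corollary 3.**

*(i) For Lebesgue-almost every $(\tau,q)\in(0,1)\times\mathbb R$ with $\mathcal F(\tau,q)\ne\emptyset$, both (L) and (T) hold for every $C\ge0$.*

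*(ii) If $\beta^*\in\widehat{\mathcal F}$ with probability tending to one, then (L) holds.*

*(iii) Suppose that $\mathbb P(q-t\le Y^*(\beta^*)<q)\ge\kappa t$ for $0\le t\le t_0$, where $\kappa,t_0>0$. If $C>\kappa^{-1}\Lambda\sqrt{2(\xi+d+2)}$ and $n\ge(C/t_0)^2$, then $\mathcal M(\widehat\beta)\ge\mathcal M^*-4B\varepsilon$ with probability at least $1-e^{-\xi}$.*

*Proof.* Appendix C verifies the three parts. ■

The exceptional set in part (i) need not be empty.

**Proposition 4.** *In the example of Section 2.2, take $\tau=1/4$, $q=-1/2$ and any $C\ge0$. Then $\widehat{\mathcal F}\ne\emptyset$ with probability tending to one. For some $c>0$ and all large $n$, each of*
$$\mathcal M(\widehat\beta)-\mathcal M^*\le-n^{-1/6}\qquad\text{and}\qquad\mathcal M(\widehat\beta)-\mathcal M^*\ge n^{-1/6}$$
*holds with probability at least $c$. In particular, (L) and (T) both fail.*

*Proof.* The computation is in Appendix D. ■

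**Remark 5.** *The example exposes two gaps in the original argument. FWW's Appendix D asserts the hypothesis of Corollary 3(ii), which can fail for every fixed $C$ when the constraint binds. Their Theorem 6 also treats (T) as equivalent to (L), although a slightly infeasible rule can have a value well above $\mathcal M^*$.*

**Remark 6.** *The logistic form enters only through (2). By the last sentence of Lemma 8, the proof also covers any rule with values in $(0,1)$ that is Lipschitz in $\beta$ on $[-M,M]^d$ uniformly in $x$, with $\Lambda$ adjusted accordingly. Lipschitz continuity is the property that FWW's proof uses.*

## 5 Extension to Dynamic Treatment Regimes

Consider FWW's two-stage sequentially randomized trial, with known assignment probabilities $\pi_1,\pi_2\in(0,1)$. At stage $j$, the rule gives treatment 1 with probability $f_j=f(H^{(j)},\beta^{(j)})$, where the entries of the history $H^{(j)}$ are bounded by $R$. Let $d$ be the total dimension of $\beta=(\beta^{(1)},\beta^{(2)})$. Define the estimator as in Section 3, using
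$$w_\beta=\prod_{j=1}^2\frac{A^{(j)}f_j+(1-A^{(j)})(1-f_j)}{A^{(j)}\pi_j+(1-A^{(j)})(1-\pi_j)},$$
and put $W=\prod_{j=1}^2\min(\pi_j,1-\pi_j)^{-1}$.

**Theorem 7.** *Theorems 1 and 2 and Corollary 3 hold for the two-stage estimator with $\Lambda=W(1+dMR/2)$.*

*Proof.* We have $0<w_\beta\le W$, and each partial derivative of $w_\beta$ is bounded by $WR/4$. The identity in (2) follows from sequential randomization by summing over the four treatment sequences and integrating out $A^{(2)}$ and then $A^{(1)}$. The proofs use no other property of the weights. ■

This is the corrected form of FWW's Theorem 10. Their two-sided statement there uses $\widehat{\mathcal M}(\widehat\beta)$ in place of $\mathcal M(\widehat\beta)$. By Theorem 1(a), the two versions are equivalent.

## 6 Discussion

The statistical content of the rate theorem is a uniform bound on three weighted averages. The rest is determined by the sensitivity of the population value $V$ to the constraint.

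The elementary proof has a cost in the constant. Ours grows like $d^{3/2}$ for fixed $M$ and $R$, whereas contraction gives order $d$ for the logistic class. This does not affect FWW's statement, in which $d$ is fixed. Like the original proof, ours uses a bounded parameter set and concerns the exact maximizer. We do not analyze FWW's dual algorithm or their backward-fitting estimator.

## References

Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, **3** 463–482.

Belomestny, D. and Spokoiny, V. (2013). Concentration inequalities for smooth random fields. arXiv:1307.1565.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics.

Fang, E. X., Wang, Z. and Wang, L. (2023). Fairness-oriented learning for optimal individualized treatment rules. *Journal of the American Statistical Association*, **118** 1733–1746.

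Garsia, A. M., Rodemich, E. and Rumsey, H. (1970). A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana University Mathematics Journal*, **20** 565–578.

Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58** 13–30.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, **86** 591–616.

Kloeckner, B. (2018). Empirical measures: regularity is a counter-curse to dimensionality. arXiv:1802.04038.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, **46** 33–50.

Lei, C. and Qu, A. (2026). Risk-aware quantile learning for personalized dynamic treatment regimes. arXiv:2608.05434.

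Luedtke, J. and Ahmed, S. (2008). A sample approximation approach for optimization with probabilistic constraints. *SIAM Journal on Optimization*, **19** 674–699.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society: Series B*, **65** 331–355.

Sakaguchi, S. (2021). Estimation of optimal dynamic treatment assignment rules under policy constraints. arXiv:2106.05031.

Steinwart, I. and Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. *The Annals of Statistics*, **35** 575–607.

Sun, L. (2021). Empirical welfare maximization with constraints. arXiv:2103.15298.

Wang, L., Zhou, Y., Song, R. and Sherwood, B. (2018). Quantile-optimal treatment regimes. *Journal of the American Statistical Association*, **113** 1243–1254.

Wang, W. and Ahmed, S. (2008). Sample average approximation of expected value constrained stochastic programs. *Operations Research Letters*, **36** 515–519.

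Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Annals of the Institute of Statistical Mathematics*, **63** 431–479.

Zhang, B., Tsiatis, A. A., Laber, E. B. and Davidian, M. (2012). A robust method for estimating optimal treatment regimes. *Biometrics*, **68** 1010–1018.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, **107** 1106–1118.

# Appendix

## A Proof of Theorem 1

*Proof.* Let $J=\mathbf 1(Y<q_n)$. Apply Lemma 8 below, with $L_0=2$ and $L_1=R/2$, to the three families $w_\beta$, $w_\beta Y/B$ and $w_\beta(J-\tau)$. Outside an event of probability at most $6e^{-\xi-2}<e^{-\xi}$,
$$|(P_n-P)(w_\beta h)|<\varepsilon\qquad\text{for all }\beta\in\mathcal B\text{ and }h\in\{1,\ Y/B,\ J-\tau\}.\tag{4}$$
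Assume (4) from now on.

(a) Since $Pw_\beta=1$ and $P(w_\beta Y)=\mathcal M(\beta)$,
$$\widehat{\mathcal M}(\beta)-\mathcal M(\beta)=(P_n-P)(w_\beta Y)-\widehat{\mathcal M}(\beta)\,(P_n-P)w_\beta .$$
As $|\widehat{\mathcal M}|\le B$, this is at most $2B\varepsilon$ in absolute value. For $\beta\in\widehat{\mathcal F}$, it follows that
$$\mathcal M(\widehat\beta)\ge\widehat{\mathcal M}(\widehat\beta)-2B\varepsilon\ge\widehat{\mathcal M}(\beta)-2B\varepsilon\ge\mathcal M(\beta)-4B\varepsilon.$$

(b) Put $S_\beta=P_n\{w_\beta(J-\tau)\}$ and $G_\beta=\mathbb P(Y^*(\beta)<q_n)$. The convex function $t\mapsto P_n\{w_\beta\rho_\tau(Y-t)\}$ has left derivative $S_\beta$ at $q_n$. This gives the usual first-order test (Koenker and Bassett, 1978):
$$S_\beta<0\ \Longrightarrow\ \beta\in\widehat{\mathcal F}\ \Longrightarrow\ S_\beta\le0.\tag{5}$$
The definition of a quantile gives, for every $p$,
$$G_\beta<p\ \Longrightarrow\ \beta\in\mathcal F(p,q_n)\ \Longrightarrow\ G_\beta\le p.\tag{6}$$
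By (2) and (4), $|S_\beta-(G_\beta-\tau)|<\varepsilon$. Thus $G_\beta\le\tau-\varepsilon$ forces $S_\beta<0$, and $S_\beta\le0$ forces $G_\beta<\tau+\varepsilon$. With (5) and (6), these are the two inclusions.

Finally, (3) follows from (a) and (b) by taking suprema. ■

**Lemma 8.** *Let $D=[-M,M]^d$ and let $P$ be any law. Let $\phi_\beta(z)$ be measurable in $z$ and continuously differentiable in $\beta\in D$, with $|\phi_\beta|\le L_0$ and $|\partial\phi_\beta/\partial\beta_j|\le L_1$ for all $j$. Put $\Lambda=L_0+2dML_1$. For an i.i.d. sample from $P$ and every $\varepsilon>0$,*
$$\mathbb P\Big(\sup_{\beta\in D}|(P_n-P)\phi_\beta|\ge\varepsilon\Big)\le2\exp\Big(d-\frac{n\varepsilon^2}{2\Lambda^2}\Big).$$
*The derivative hypothesis may be replaced by $L_1$-Lipschitz continuity in each coordinate of $\beta$.*

*Proof.* Let $g(\beta)=(P_n-P)\phi_\beta$ and $H=|g|+2M\sum_j|\partial_jg|$. Write $\operatorname{av}_E$ for the Lebesgue average over a set $E$, and fix $\lambda>0$.

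For $\beta,u\in D$, the function $s\mapsto(1-s)\,g((1-s)\beta+su)$ runs from $g(\beta)$ to $0$ on $[0,1]$. Its derivative is bounded in absolute value by $H((1-s)\beta+su)$. Integrating in $s$ and averaging over $u\in D$ gives
$$|g(\beta)|\le\int_0^1\operatorname{av}_{D_s}H\,ds,\qquad D_s=(1-s)\beta+sD .$$
The cube $D_s$ lies in $D$ and has relative volume $s^d$. By Jensen's inequality,
$$\lambda\operatorname{av}_{D_s}H\le\log\operatorname{av}_{D_s}e^{\lambda H}\le d\log(1/s)+\log\operatorname{av}_De^{\lambda H}.$$
Since $\int_0^1\log(1/s)\,ds=1$, we obtain
$$e^{\lambda\sup_D|g|}\le e^d\operatorname{av}_De^{\lambda H}.\tag{7}$$

At a fixed $u$, differentiation under the integral shows that $H(u)/\Lambda$ is a convex combination of $d+1$ terms $|(P_n-P)\psi|$ with $|\psi|\le1$. For such $\psi$, the second derivative of $t\mapsto\log Pe^{t(\psi-P\psi)}$ is the variance of $\psi$ under a tilted law, and so is at most 1. Hence $Pe^{t(\psi-P\psi)}\le e^{t^2/2}$ (Hoeffding, 1963). Convexity, independence and $e^{|x|}\le e^x+e^{-x}$ now give
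$$\mathbb E\,e^{\lambda H(u)}\le2e^{\lambda^2\Lambda^2/(2n)}.$$
Take expectations in (7) and apply Markov's inequality with $\lambda=n\varepsilon/\Lambda^2$. This proves the bound.

The last sentence is needed only for Remark 6. Compose $\phi$ with the coordinatewise projection onto $D$, and mollify in $\beta$. This preserves both bounds and approximates $\phi$ uniformly, so the inequality passes to the limit. ■

## B Proof of Necessity in Theorem 2

*Proof.* Fix $u$ and write $\mathcal F_n=\mathcal F(\tau+u/\sqrt n,q_n)$. Take $p_0$ from Lemma 9 below, choose $\xi\ge1$ with $2e^{-\xi}<p_0$, and let $n$ be large.

Suppose (L) holds. The set in (L) has outer probability greater than $1-p_0$, so it meets the event on which $\widehat{\mathcal F}\subset\mathcal F_n$. At a common point,
$$\mathcal M^*-K/\sqrt n\le\mathcal M(\widehat\beta)\le V(\tau+u/\sqrt n,q_n).$$
Thus $\Delta_n(u)\ge-K$.

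Suppose (T) holds. Then (L) holds, so $\Delta_n(u)$ is eventually bounded below. For some $K'$, we also have $\mathcal M(\widehat\beta)\le\mathcal M^*+K'/\sqrt n$ with probability at least $1-e^{-\xi}$. This event, the event of Theorem 1 and the event on which $\widehat{\mathcal F}\supset\mathcal F_n$ have a common point. There, Theorem 1(a) gives
$$V(\tau+u/\sqrt n,q_n)-4B\varepsilon\le\mathcal M(\widehat\beta)\le\mathcal M^*+K'/\sqrt n.$$
Thus $\Delta_n(u)\le K'+4B\sqrt n\,\varepsilon$, and the right side does not depend on $n$. ■

**Lemma 9.** *For every $u\in\mathbb R$ there is $p_0>0$ such that, for all large $n$, each of the inclusions*
$$\widehat{\mathcal F}\subset\mathcal F(\tau+u/\sqrt n,q_n),\qquad\widehat{\mathcal F}\supset\mathcal F(\tau+u/\sqrt n,q_n)$$
*separately holds with probability at least $p_0$.*

*Proof.* Keep $J$, $S_\beta$ and $G_\beta$ from Appendix A. Fix $\theta\in\mathbb R$ and put $\tau'=\tau+\theta/\sqrt n$, which lies in $(0,1)$ for large $n$. Define a law $P'$ by
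$$\frac{dP'}{dP}=r=\frac{\ell}{P\ell},\qquad\ell=\frac{\tau}{\tau'}J+\frac{1-\tau}{1-\tau'}(1-J).$$
For large $n$ we have $|r-1|\le b/\sqrt n$, where $b$ depends only on $\theta$ and $\tau$. By (2),
$$P'\{w_\beta(J-\tau)\}=\frac{\tau(1-\tau)}{P\ell}\Big(\frac{G_\beta}{\tau'}-\frac{1-G_\beta}{1-\tau'}\Big)=\gamma_n(G_\beta-\tau'),$$
where $\gamma_n=\tau(1-\tau)/\{\tau'(1-\tau')P\ell\}\to1$.

Let $k=\Lambda\sqrt{2(d+2)}$ and
$$E=\Big\{\sup_{\beta\in\mathcal B}|S_\beta-\gamma_n(G_\beta-\tau')|<k/\sqrt n\Big\}.$$
Lemma 8 applied to $P'$ gives $(P')^{\otimes n}(E)\ge1-2e^{-2}>1/2$. Since $Pr^2=1+P(r-1)^2\le1+b^2/n$, the Cauchy–Schwarz inequality yields
$$\tfrac14\le P^{\otimes n}(E)\,(Pr^2)^n\le e^{b^2}P^{\otimes n}(E).$$
On $E$, once $\gamma_n\ge1/2$, relations (5) and (6) give
$$\mathcal F\Big(\tau+\frac{\theta-2k}{\sqrt n},q_n\Big)\subset\widehat{\mathcal F}\subset\mathcal F\Big(\tau+\frac{\theta+2k}{\sqrt n},q_n\Big).$$
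The choices $\theta=u-2k$ and $\theta=u+2k$ prove the two claims. ■

## C Proof of Corollary 3

*Proof.* (i) For each $a\in\mathbb R$, the function $t\mapsto V(t,a-t)$ is nondecreasing. It is real-valued on a half-line and equals $-\infty$ elsewhere. Lebesgue's theorem states that a real monotone function has a finite derivative almost everywhere. Hence, at almost every feasible point of the line $\tau+q=a$,
$$\omega(h):=V(\tau+h,q-h)-V(\tau-h,q+h)=\mathcal O(h)\qquad(h\downarrow0).\tag{8}$$

The function $V$ is Lebesgue measurable, because each superlevel set agrees, up to a null set, with the region under the graph of a monotone function. By monotonicity, (8) can be tested along $h=1/k$, $k\in\mathbb N$, so the set where it holds is measurable. Fubini's theorem then gives (8) at almost every feasible $(\tau,q)$. At such a point,
$$|\Delta_n(u)|\le\sqrt n\,\omega\big((|u|+C)/\sqrt n\big)=\mathcal O(1),$$
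and the sufficiency part of Theorem 2 applies.

(ii) Apply Theorem 1(a) with $\xi+1$ in place of $\xi$ and with $\beta=\beta^*$. The total failure probability is at most $e^{-\xi-1}+o(1)$, which is eventually below $e^{-\xi}$.

(iii) Feasibility of $\beta^*$ gives $\mathbb P(Y^*(\beta^*)<q)\le\tau$. Therefore $G_{\beta^*}\le\tau-\kappa C/\sqrt n<\tau-\varepsilon$. By (6), $\beta^*\in\mathcal F(\tau-\varepsilon,q_n)$, and (3) gives the claim. ■

## D Proof of Proposition 4

*Proof.* The function $m$ in (1) is continuous and strictly increasing. For $(p,s)$ near $(1/4,-1/2)$, the constraint $\mathcal Q_p(\beta)\ge s$ is equivalent to $m(v)\le p/(1+s)$, and $\beta=-1$ satisfies it. Theorem 1(b), applied with arbitrarily large fixed $\xi$, shows that $\widehat{\mathcal F}\ne\emptyset$ with probability tending to one.

For the same $(p,s)$, we have $V(p,s)=1+m^{-1}(p/(1+s))$. Now $m(v)-1/2\sim v^3/6$ as $v\to0$, and
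$$\frac{1/4+u/\sqrt n}{1/2-C/\sqrt n}=\frac12+\frac{2u+C}{\sqrt n}+\mathcal O(n^{-1}).$$
With $u_\pm=(\pm1-C)/2$, it follows that
$$V(\tau+u_\pm/\sqrt n,q_n)-\mathcal M^*\sim\pm6^{1/3}n^{-1/6}.$$

The first inclusion of Lemma 9, at $u_-$, gives $\mathcal M(\widehat\beta)-\mathcal M^*\le-n^{-1/6}$ with probability bounded away from zero. For the other sign, take the second inclusion at $u_+$, with its constant $p_0$, and intersect with the event of Theorem 1 for $e^{-\xi}=p_0/2$. With probability at least $p_0/2$,
$$\mathcal M(\widehat\beta)-\mathcal M^*\ge(6^{1/3}+o(1))\,n^{-1/6}-4B\varepsilon\ge n^{-1/6}$$
for all large $n$. ■
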